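# Factoring Subregular Languages with and without Counters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A factored grammar presents a regular language as an intersection of deterministic automata. We ask whether a language that involves no modular counting can always be factored compactly into automata that involve none. The answer is no, in two ways. First, there are Strictly Local languages whose grammars, and the samples needed to learn them, have polynomial size if the factors may count and exponential size if they may not. Second, for every nontrivial finite group $G$ there are *finite* languages with grammars of size $O(m)$ such that every grammar of size $2^{o(\sqrt m)}$ has $G$ inside one of its factors.

## 1 Introduction

Heinz and Rogers (2013) represent subregular languages by sequences of DFAs running in parallel. These representations can be exponentially smaller than the minimal DFA, and they can be learned factor by factor. The factors they use for subregular classes are, like the languages themselves, counter-free. In this paper we ask whether anything is lost by that choice. *Should the factors of a subregular language be subregular?*

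There are reasons to expect so. The minimal DFA of a Star-Free language is counter-free (Schützenberger, 1965; McNaughton and Papert, 1971), so with one factor counting never helps. Nor does a cascade decomposition ever require a simple group that is absent from the syntactic monoid (Krohn and Rhodes, 1965). We show that once size is taken into account, *every* finite group becomes necessary, even for finite languages.

Decomposition by intersection has been studied through the question of whether a DFA has factors that are all smaller than itself (Kupferman and Mosheiff, 2015; Delb et al., 2026). Spenner (2023) settles that question for finite languages, using factors with cycles. The nearest separation we know of is the exponential gap between nondeterministic automata and partially ordered ones (Arrighi et al., 2021), which concerns cycles rather than counters. We know of no earlier lower bound on the size of a factorization in terms of the groups its factors may use.

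## 2 Preliminaries

The transition function of a DFA may be partial. We write $q\cdot w$ for the state reached from $q$ on the word $w$, when there is one. Logarithms are to base 2.

A *grammar* is a finite sequence $\vec{\mathcal A}=\langle\mathcal A_1\cdots\mathcal A_r\rangle$ of DFAs, its *factors*. Its language is $L(\vec{\mathcal A})=\bigcap_i L(\mathcal A_i)$, and its *size* is its total number of states. A *sub-grammar* is obtained by deleting states and transitions from the factors and making final states non-final.

A language is *$k$-Definite* if membership of a word of length at least $k$ depends only on its last $k$ symbols. Such a language is Strictly $(k+1)$-Local. Finite languages are Definite, Strictly Local, Locally Testable and Piecewise Testable.

### 2.1 Learning

Given $\vec{\mathcal A}$ and a sample $S\subseteq L(\vec{\mathcal A})$, the learner of Heinz and Rogers (2013) conjectures the *chisel* $C_{\vec{\mathcal A}}(S)$. In each factor, this keeps the states and transitions traversed by words of $S$, and its final states are those in which words of $S$ end. Its language includes $S$, and it is a sub-grammar of every sub-grammar of $\vec{\mathcal A}$ whose language includes $S$.

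We say that $S$ *teaches $L$ over $\vec{\mathcal A}$* if $L(C_{\vec{\mathcal A}}(S))=L$. The *length* of $S$ is the sum of the lengths of its words.

## 3 Groups in factors

**Definition 1** *A DFA* contains *a finite group $G$ if there are a non-empty set of states $X$ and a non-empty set of words $U$ such that*

1. *$q\cdot u$ is defined and lies in $X$, for all $q\in X$ and $u\in U$; and*
2. *$G$ is a homomorphic image of the semigroup of maps on $X$ generated by $U$.*

This restates the usual notion that $G$ divides the transition monoid. A grammar contains $G$ if one of its factors does. It is *counter-free* if it contains no nontrivial group. Clearly a grammar contains every group that one of its sub-grammars contains.

Suppose that a counter-free DFA has at most $N$ states and that $q\cdot u^i$ is defined for all $i$. This sequence of states enters a cycle within $N$ steps, and a cycle of length $r$ exhibits the cyclic group $\mathbb Z_r$. Hence

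$$q\cdot u^M=q\cdot u^{M+1}\quad\text{for all } M\ge N. \tag{1}$$

**Definition 2** *A* class of groups *is a non-empty collection $\mathbf H$ of finite groups closed under subgroups and homomorphic images. An* $\mathbf H$-grammar *is one that contains only groups in $\mathbf H$.*

Every Star-Free language has an $\mathbf H$-grammar for every $\mathbf H$, namely its minimal DFA. For these languages, then, the choice of $\mathbf H$ is a matter of economy alone.

## 4 A motivating example

Let $n\ge2$ and $k=n^2$. Given $w\in\{0,1\}^*$, write the last $k$ symbols of $0^kw$, row by row, as an $n\times n$ matrix. Let $\mathrm{tr}(w)$ be its trace modulo 2, and let

$$W_n\stackrel{\text{def}}{=}\{w\in\{0,1\}^*\mid \mathrm{tr}(w)=0\}.$$

This language is $k$-Definite. Checking one matrix is easy. The difficulty is that a recognizer does not know where the word will end, so $k$ overlapping checks are always in progress. Factors that can count may share this work by the familiar device of taking turns. Counter-free factors cannot take turns on a periodic input.

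**Theorem 1**

1. *There is a grammar $\vec{\mathcal A}_n$ of size $2n^4$ with a sub-grammar that recognizes $W_n$. A sample of length at most $18n^6$ teaches $W_n$ over $\vec{\mathcal A}_n$.*
2. *Every counter-free grammar for $W_n$ has size at least $2^{n-1}$. Every sample that teaches $W_n$ over a counter-free grammar, of whatever size, has length at least $2^{n-1}$.*

**Proof** For the first part, take $k$ factors, each with states $\{1,\dots,k\}\times\mathbb Z_2$, all final. The state $(i,b)$ records that $i$ entries of a matrix have been read and that the diagonal ones sum to $b$. For $i<k$, the symbol $\sigma$ leads from $(i,b)$ to $(i+1,b+\sigma)$ if entry $i+1$ is on the diagonal, and to $(i+1,b)$ otherwise. From $(k,b)$ it leads to $(1,\sigma)$. The $r$th factor starts in $(r,0)$.

After any word $w$, exactly one factor has $i=k$, and it is in state $(k,\mathrm{tr}(w))$. Making $(k,1)$ non-final in every factor therefore yields $W_n$.

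Deleting the first $k$ symbols of a word of length at least $2k$ changes neither its trace nor the states it reaches. Also $x0^k\in W_n$ for every $x$. So each transition and each final state of $C_{\vec{\mathcal A}_n}(W_n)$ is contributed by some word of $W_n$ of length at most $3k$. Choose one such word for each of these at most $6k^2$ items. The resulting sample has the same chisel as $W_n$, and by Section 2.1 the language of that chisel is $W_n$.

For the second part, let $u$ and $v$ range over the $2^{n-1}$ words of length $n$ with an odd number of 1s. Call $x$ a *$u$-word* if $\mathrm{tr}(xu^j)=1$ for all $j\ge0$. For $0\le j\le n$, the matrices of $xu^j$ and $xv^j$ share their first $n-j$ rows, so

$$\mathrm{tr}(xu^j)-\mathrm{tr}(xv^j)=\sum_{i=n-j+1}^{n}(u_i-v_i) \pmod 2 .$$

If $x$ is both a $u$-word and a $v$-word, then all these sums vanish, and $u=v$.

Let $\vec{\mathcal B}$ be a counter-free grammar of size $N$ for $W_n$, and let $M=\max(N,n)$. Every word is a prefix of a word of $W_n$, so every word has a path in every factor. Since $\mathrm{tr}(u^M)=1$, the word $u^M$ leads some factor to a non-final state $q_u$. By (1), $q_u\cdot u=q_u$, so every word leading that factor to $q_u$ is a $u$-word. The states $q_u$ are therefore distinct, and $N\ge2^{n-1}$.

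Finally, suppose that $\vec{\mathcal B}$ is the chisel of a sample $S$ in a counter-free grammar. Then $\vec{\mathcal B}$ is counter-free, and each $q_u$ is reached by a prefix of a word of $S$. These $2^{n-1}$ prefixes are distinct, and they are non-empty because they have trace 1. □

Heinz and Rogers observe that factoring gains nothing for the class $\mathrm{SL}_k$ as a whole. Theorem 1 shows that it can gain a great deal for individual members of that class, and that the gain can depend on counters.

## 5 Factoring finite languages

In the example, a group serves only to schedule work. In this section we construct languages whose small grammars must carry out the multiplication of a prescribed group.

Let $G$ be a transitive group of permutations of a finite set $\Omega$ with $|\Omega|\ge2$, acting on the right, and fix $\omega_0\in\Omega$. Every nontrivial finite group has this form, since it acts on itself. For $m\ge1$, let $\Sigma=G\times\{0,\dots,m-1\}$. The second component of a symbol is its *mark*. For $w\in\Sigma^*$, let $\overline w\in G$ be the product of its first components.

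The *times* are $0,\dots,2^m-1$. For $t\ge1$, let $z_t$ be the exponent of the largest power of 2 dividing $t$. Thus $z_1z_2z_3\cdots=0102010\cdots$.

**Definition 3** *For times $s\le t$, a word* runs from $s$ to $t$ *if its sequence of marks is $z_{s+1}\cdots z_t$. Let*

$$F(G,m)\stackrel{\text{def}}{=}\{w\mid w\text{ runs from }0\text{ to }2^m-1\text{ and }\omega_0\overline w\ne\omega_0\}.$$

Note that if $s<t$, then every element of $G$ is $\overline w$ for some $w$ running from $s$ to $t$.

**Lemma 1** *The finite language $F(G,m)$ has a grammar of size $2m+|\Omega|$ that contains only homomorphic images of subgroups of $G$.*

**Proof** One factor has states $\Omega$, starts in $\omega_0$, and applies the first component of each symbol. All of its states except $\omega_0$ are final. Its transition monoid is $G$.

The other factors $\mathcal D_0,\dots,\mathcal D_{m-1}$ store the time in binary. This is a standard construction; see, e.g., Cai and Frongillo (2021, Appendix B). The factor $\mathcal D_j$ has two states, the initial state 0 and the final state 1. Marks below $j$ fix both states, the mark $j$ has only the transition $0\to1$, and marks above $j$ have only the transition $1\to0$.

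If the states spell $t<2^m-1$, the only mark that all these factors can read is $z_{t+1}$, after which they spell $t+1$. If they spell $2^m-1$, no mark can be read. So together they accept exactly the words running from 0 to $2^m-1$. A word defined on both states of $\mathcal D_j$ fixes both, so $\mathcal D_j$ is counter-free. □

The usual way to find a group in an automaton is to iterate a word, but no subword of $z_1z_2\cdots$ occurs twice in succession. Nor does it help to look for a subword that acts idempotently. On $N$ states this can require length exponential in $N$, and Jecker (2021) shows as much with this very sequence. We argue instead that a factor which avoids $G$ must repeatedly divide its states into disjoint parts.

### 5.1 Bands and Cones

A *block of level $j$* is a set of times of the form $\{i2^j,\dots,(i+1)2^j-1\}$. A word runs *across* a block $I$ if it runs from $\min I$ to $\max I$. Since $z_{i2^j+s}=z_s$ for $0<s<2^j$, the same words run across all blocks of a given level.

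A band is a region of a DFA in which the state keeps track of the action of $G$.

**Definition 4** *A* band *of a DFA over a block $I$ consists of non-empty sets of states $T_t$ and labelings $\nu_t:T_t\to\Omega$, for $t\in I$, with the following property. Whenever $s,t\in I$, $q\in T_s$, and $w$ runs from $s$ to $t$, the state $q\cdot w$ is defined,*

$$q\cdot w\in T_t,\quad\text{and}\quad \nu_t(q\cdot w)=\nu_s(q)\,\overline w .$$

By transitivity, $\nu_t$ is onto for $t>\min I$. So a DFA with a band over a block of positive level has at least $|\Omega|$ states.

**Lemma 2** *Let $\vec{\mathcal B}$ be a grammar of size $N$ for $F(G,m)$, and let $h<m$ be an integer with $N<2^h$. Then some factor has a band over a block of level $m-h$.*

**Proof** Consider words $x$ that run from 0 to a time $t<2^m-1$. Each is a prefix of a word of $F(G,m)$, and so has a path in every factor. Say that a factor *knows* $x$ if every $x'$ that runs from 0 to $t$ and leads the factor to the same state satisfies $\omega_0\overline{x'}=\omega_0\overline x$.

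Some factor knows $x$. Indeed, choose $y$ running from $t$ to $2^m-1$ with $\omega_0\overline{xy}=\omega_0$, and a factor that rejects $xy$. This factor also rejects $x'y$ for each $x'$ as above. Hence $\omega_0\overline{x'y}=\omega_0$, and we may cancel $\overline y$.

Also, a factor that does not know $x$ does not know any extension of $x$, because the same continuation can be appended to the witness $x'$.

Let $I_0,\dots,I_{2^h-1}$ be the blocks of level $m-h$, in order. Starting from the empty word $x_0$, we construct words $x_i$ running from 0 to $\min I_i$ such that at least $i$ factors do not know $x_i$. Given $x_i$, choose a factor that knows it. There are at most $N$ factors, so $i+1\le N<2^h$, and $I_i$ is not the last block.

Suppose the chosen factor fails to know some extension of $x_i$ ending at a time in $I_i$. Continue that extension to $\min I_{i+1}$, which is less than $2^m-1$ because $h<m$, and call the result $x_{i+1}$.

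This cannot go on indefinitely. So for some $i$, some factor knows $x_iw$ whenever $w$ runs from $\min I_i$ to a time $t\in I_i$. Let $T_t$ be the set of states reached by these words, and label the state reached by $x_iw$ with $\omega_0\overline{x_iw}$. This is a band. □

**Definition 5** *Consider a band over $I$, a block $J\subseteq I$, and a state $q\in T_{\min J}$. The* cone *of $q$ over $J$ consists of the sets*

$$\{q\cdot w\mid w\text{ runs from }\min J\text{ to }t\},\qquad t\in J.$$

*The block $J$* splits *if there are two cones over $J$ that are disjoint at every time in $J$.*

With the inherited labels, each cone is itself a band. If $J$ does not split, then for any $p,p'\in T_{\min J}$, some word running across $J$ takes $p$ into the cone of $p'$: the two cones meet at some time, and no continuation leaves a cone.

The next lemma is the heart of the argument. Its alternative between merging and staying apart is modeled on the decomposition of non-homogeneous Markov chains (Blackwell, 1945). Steering states one at a time is the classical method for synchronizing automata (Černý, 1964).

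**Lemma 3** *Suppose a DFA with at most $N$ states does not contain $G$ and has a band over a block of level $j+2h$, where $j\ge0$ and $h\ge1$. Then the fraction of sub-blocks of level $j$ that do not split is at most $2N^2/2^h$.*

**Proof** There are $2^h$ sub-blocks of level $j+h$, each made up of $2^h$ blocks of level $j$. Call one *rich* if at least $N$ of those do not split. It suffices to show that at most $N^2$ are rich, for then at most $N^22^h+N2^h$ of the $2^{2h}$ blocks of level $j$ fail to split.

Suppose that more than $N^2\ge N|\Omega|$ are rich. From each, choose a state of the band at its first time, together with the label of that state. Two rich blocks, an earlier one $I$ and a later one $I'$, yield the same state $q$ with the same label $\omega$. The same words run across $I$ and $I'$. So the cones of $q$ over $I$ and over $I'$ end in the same set

$$X=\{q\cdot w\mid w\text{ runs across }I\}.$$

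Moreover $\nu_{\max I}$ and $\nu_{\max I'}$ agree on $X$, as both send $q\cdot w$ to $\omega\overline w$. Call this common labeling $\nu$. It is onto $\Omega$.

We construct a word $v$ running across $I'$ that takes *every* state of $T_{\min I'}$ into $X$. List these states as $p_1,\dots,p_r$, where $r\le N$. Let $J_1,\dots,J_r$ be distinct blocks of level $j$ in $I'$ that do not split, in temporal order. Build $v$ from left to right, with arbitrary first components on the steps outside these blocks.

Suppose the prefix $v'$ ending at time $\min J_i$ has been chosen. Both $p_i\cdot v'$ and $q\cdot v'$ lie in $T_{\min J_i}$. Continue across $J_i$ with a word that takes $p_i\cdot v'$ into the cone of $q\cdot v'$. That cone is part of the cone of $q$ over $I'$, so the path from $p_i$ stays in the latter from then on. Hence $p_i\cdot v\in X$ for every $i$.

For each $g\in G$, choose $y_g$ running from $\max I$ to $\min I'$ such that $\overline{y_gv}=g$. Since $X\subseteq T_{\max I}$, the word $y_g$ takes $X$ into $T_{\min I'}$. Therefore $u_g=y_gv$ takes $X$ into $X$, and

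$$\nu(p\cdot u_g)=\nu(p)\,g\qquad\text{for all }p\in X.$$

Because $\nu$ is onto and $G$ is a group of permutations of $\Omega$, the map that $u_{g_1}\cdots u_{g_s}$ induces on $X$ determines $g_1\cdots g_s$. This defines a homomorphism from the semigroup of these maps onto $G$. So the DFA contains $G$, a contradiction. □

The *weight* of a band over $I$ is the mean of $\log|T_t|$ over $t\in I$.

**Lemma 4** *Let $N\ge2$, $\ell=\lceil\log N\rceil$, $h=3\ell+2$ and $j\ge0$. Suppose a DFA with at most $N$ states does not contain $G$ and has a band of weight $\Phi$ over a block of level $j+2h$. Then it has a band of weight at most $\Phi-\frac12$ over a block of level $j$.*

**Proof** By Lemma 3, the fraction $f$ of sub-blocks of level $j$ that do not split satisfies $f\le2^{-\ell-1}\le1/(4\ell)$. The restrictions of the band to the sub-blocks of level $j$ have non-negative weights with mean $\Phi\le\ell$. So over some block $J$ that splits, the restriction has weight at most

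$$\frac{\Phi}{1-f}\le\Phi+2f\Phi\le\Phi+\tfrac12 .$$

Let $(X_t)$ and $(Y_t)$ be disjoint cones over $J$. Then $|X_t|\,|Y_t|\le|T_t|^2/4$, that is,

$$\tfrac12\big(\log|X_t|+\log|Y_t|\big)\le\log|T_t|-1 .$$

Averaging over $t\in J$ shows that one of the two cones has weight at most $\Phi-\frac12$. □

**Theorem 2** *Every grammar for $F(G,m)$ of size at most $2^{\sqrt{m/12}-2}$ has a factor that contains $G$.*

**Proof** Take a grammar of size $N$ for $F(G,m)$ that does not contain $G$. The language is finite and has a non-empty word, so $N\ge2$. Let $\ell$ and $h$ be as in Lemma 4.

Suppose that $m\ge h(4\ell+3)$. By Lemma 2, some factor has a band over a block of level $m-h\ge2h(2\ell+1)$. Its weight is at most $\ell$. Applying Lemma 4 to it $2\ell+1$ times gives a band of negative weight, which is impossible. Hence

$$m<(3\ell+2)(4\ell+3)<12(\ell+1)^2<12(\log N+2)^2,$$

and $N>2^{\sqrt{m/12}-2}$. □

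**Corollary 1** *Let $\mathbf H$ and $\mathbf K$ be classes of groups. Then $\mathbf H$-grammars for finite languages can be replaced by equivalent $\mathbf K$-grammars with a polynomial increase in size if and only if $\mathbf H\subseteq\mathbf K$.*

**Proof** If $\mathbf H\subseteq\mathbf K$, there is nothing to do. Otherwise, apply Lemma 1 and Theorem 2 to a group in $\mathbf H\setminus\mathbf K$. □

## 6 Complexity considerations

Theorem 1 uses short windows but only a cyclic counter, while Theorem 2 reaches every group but uses very long words. The following bounds account for this difference.

**Theorem 3** *Let $L$ be a non-empty language with a grammar of size $N\ge1$, and let $k\ge1$.*

1. *If the words of $L$ have length at most $k$, then $L$ has a counter-free grammar of size at most $(k+1)N$.*
2. *If $L$ is $k$-Definite, then $L$ has a grammar of size $O(k^2N)$ that contains only cyclic groups.*

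**Proof** For the first part, pair each state with the number of symbols read, and allow no transitions after the $k$th symbol. The resulting factors are acyclic.

For the second, make each factor $\mathcal B$ total by adding a sink, and replace it with $k+1$ automata. One of them simulates $\mathcal B$ on words shorter than $k$ and accepts all other words. It is counter-free. For each $0\le r<k$, another skips $r$ symbols and then runs $\mathcal B$ afresh on each successive segment of $k$ symbols. It rejects only when the input ends with a complete segment that $\mathcal B$ rejects.

A word of length at least $k$ belongs to $L$ just when its suffix of length $k$ does, so the new grammar recognizes $L$. Its size is $O(k^2N)$.

A finite semigroup that maps onto a group has a subgroup that does so. So it remains to consider a nontrivial group of permutations that words induce on a set $Y$ of states in one of the restarting automata. Its identity is induced by arbitrarily long words. Hence $Y$ has no state of the skipping phase, and no two of its states are at the same position in a segment, since a restart would merge them. Words shift these positions cyclically, so the group is cyclic. □

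The number of factors matters as well. A grammar of size $N$ with $r$ factors has a product with at most $N^r$ states, and for a Star-Free language the minimized product is counter-free. So the savings in Theorems 1 and 2 require an unbounded number of factors.

## 7 Examples

Taking $G=\mathbb Z_2$ gives a finite language defined by $m+1$ automata of two states each, whose counter-free grammars all have size $2^{\Omega(\sqrt m)}$. Taking $G=\mathbb Z_p$ for a prime $p$ shows that all the groups of order prime to $p$ together cannot replace one counter modulo $p$. Taking the alternating group $A_5$ shows that all the solvable groups together are not enough.

The alphabet of $F(G,m)$ grows with $m$, but this is inessential. Let $\Gamma$ be a set of generators such that every element of $G$ is a product of at most $D$ of them. Over the disjoint union $\Gamma\cup\{0,1\}$, let $F'$ consist of the words

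$$x_1\,0^{z_1}1\;x_2\,0^{z_2}1\cdots x_{2^m-1}\,0^{z_{2^m-1}}1,\qquad x_t\in\Gamma^{\le D},$$

in which the product of the generators moves $\omega_0$.

This finite language has a grammar of size $O(m^2+D+|\Omega|)$. One factor checks the format $(\Gamma^{\le D}0^{<m}1)^*$, and one follows the action on $\Omega$. Each $\mathcal D_j$ is given $m$ copies of its states, with which it measures a run of 0s, and it makes its move on the following 1.

The lower bound carries over. Choose a word $x_g\in\Gamma^{\le D}$ with product $g$ for each $g\in G$, and define a homomorphism by $\eta(g,j)=x_g0^j1$. Then $\eta^{-1}(F')=F(G,m)$. In any grammar for $F'$, let each symbol $a\in\Sigma$ act as $\eta(a)$ does. The result is a grammar for $F(G,m)$ of the same size that contains no new groups.

In particular, the symmetric group $S_m$ acts on $m$ points, and a transposition and an $m$-cycle generate it with $D=O(m^2)$. We obtain a single sequence of finite languages over *four letters* with grammars of size $O(m^2)$. Every grammar for the $m$th language of size at most $2^{\sqrt{m/12}-2}$ has a factor that contains $S_m$, and hence every group of order at most $m$.

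## 8 Conclusion

The groups in a language's syntactic monoid place no limit on the groups needed to factor it compactly. Counters can reduce both the size of a Strictly Local grammar and the data needed to learn it from exponential to polynomial, and for finite languages no proper class of groups suffices. Our languages are artificial, and we make no claim that attested phonotactic patterns behave like them. They do show that a pattern's freedom from counting does not, by itself, imply that an economical parallel mechanism for it is free of counting.

Three questions remain open here. We do not know whether the square root in Theorem 2 can be removed, whether $\mathrm{SL}_k$ languages with polynomially bounded $k$ ever need non-cyclic groups, or whether counters ever give a superpolynomial saving for Strictly Piecewise languages.
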